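# Second-order Sufficient Condition for $F$-stable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednařík and Pastor showed that, for continuous $\tilde\ell$-stable or $\ell$-stable functions on $\mathbb R^N$, a stationary point at which the lower Peano derivative is positive in every direction is an isolated minimizer of order 2. We prove this for lower semicontinuous functions that satisfy only a one-sided second-order inequality, and only where the gradient is large. The inequality is given by an operator $F$ that has to be positive on one explicit family of matrices. Such functions need not even be locally bounded. Under a different condition on $F$, a uniform positive bound in almost every direction suffices. For monotone, Lipschitz, positively homogeneous functions $F$ of the Hessian eigenvalues, both conditions are also necessary.

**Key words:** Peano derivative; $\ell$-stable function; isolated minimizer of order 2; viscosity supersolution.

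**2020 Mathematics Subject Classification:** 49K10, 49J52, 26B05, 35D40

## 1 Introduction

A natural way to test a point for minimality is to examine the function on each ray issuing from it. This test is not always reliable, and we ask how little regularity is needed to make it so.

Throughout, $N\ge2$, $S$ is the unit sphere of $\mathbb R^N$, and $B(x,r)$ is an open ball. Functions are real-valued and defined near the point in question. The space $\mathbb S_N$ of symmetric $N\times N$ matrices carries the operator norm, $\lambda_1(A)\ge\dots\ge\lambda_N(A)$ are the eigenvalues of $A\in\mathbb S_N$, and $u\otimes v=uv^T$. We write $f'(x;h)$ for the one-sided directional derivative and put

$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t},\qquad f''_r(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t^2/2}.$$

If $f'(x;h)=0$, then $f''_r(x;h)$ is the second-order lower Peano derivative. The point $x$ is an *isolated minimizer of order 2* for $f$ if

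$$\gamma_f(x):=\liminf_{y\to x}\frac{f(y)-f(x)}{\|y-x\|^2/2}>0 .$$

For functions with a Lipschitz gradient, the test was justified by Ginchev, Guerraggio and Rocca.

**Theorem 1** [GGR] *Let $f$ be $C^{1,1}$ near $x$ and $\nabla f(x)=0$. If $f''_r(x;h)>0$ for all $h\in S$, then $x$ is an isolated minimizer of order 2.*

Bednařík and Pastor call $f$ *$\tilde\ell$-stable at $x$* if $|f^\ell(z;z-y)-f^\ell(y;z-y)|\le K\|z-y\|^2$ for some $K$ and all $y,z$ near $x$. The result that we improve is the main theorem of their paper [BP1].

**Theorem 2** [BP1, Theorem 7] *Let $f$ be continuous near $x$ and $\tilde\ell$-stable at $x$. If $f'(x;h)=0$ and $f''_r(x;h)>0$ for all $h\in S$, then $x$ is an isolated minimizer of order 2.*

They later proved that continuous $\tilde\ell$-stable functions are $C^{1,1}$ [BP3]. A larger class is formed by the functions that are *$\ell$-stable at $x$*, meaning that $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for all $y$ near $x$ and all $h\in S$.

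**Theorem 3** [BP2] *Theorem 2 remains true with $\ell$-stability in place of $\tilde\ell$-stability.*

Continuity is automatic in Theorem 3 [BP4], and a class introduced by Sama turned out to be the $\ell$-stable class again [Pa]. To our knowledge, $\ell$-stability is the weakest regularity assumption under which the test has been stated. It cannot be replaced by $C^1$ smoothness [GI].

No regularity is needed if the direction is allowed to vary, as in the Hadamard-type derivative

$$f''_H(x;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{f(x+th')-f(x)}{t^2/2}.$$

Indeed, compactness of $S$ gives

$$\gamma_f(x)=\min_{h\in S}f''_H(x;h) \tag{1}$$

for every $f$; compare [St] and [Iv, Theorem 2]. However, $f''_H$ is not determined by the behaviour of $f$ on individual rays. The problem is thus to decide when $f''_r$ may replace $f''_H$. For $\ell$-stable functions this is done in [Iv, Lemma 2] by a mean value estimate. That argument depends on the bound $f^\ell(y;h)=O(\|y-x\|)$, which we shall dispense with.

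As in [CIL], let $J^-f(y)$ be the set of all pairs $(\nabla\varphi(y),\nabla^2\varphi(y))$, where $\varphi$ is $C^2$ near $y$ and $f-\varphi$ has a local minimum at $y$. We call these pairs *subjets*. If $f$ is $C^2$ near $y$, its subjets satisfy $p=\nabla f(y)$ and $A\le\nabla^2f(y)$.

**Definition 1** An *operator* is a continuous function $F:S\times\mathbb S_N\to\mathbb R$ such that $F(e,tA)=tF(e,A)$ for $t\ge0$. A function $f$ is *$F$-stable at $x$* if there is $K>0$ such that, for all $y\ne x$ near $x$ and all $(p,A)\in J^-f(y)$,

$$\|p\|\le K\|y-x\|\qquad\text{or}\qquad F\Big(\frac p{\|p\|},A\Big)\le K\frac{\|p\|}{\|y-x\|}. \tag{2}$$

For orthonormal vectors $e,h$ put $R(e,h)=2e\otimes e+h\otimes h-I$. This matrix has the eigenvalues $1,0,-1,\dots,-1$. We consider two conditions on an operator:

**(R)** $F(e,R(e,h))>0$ for all orthonormal $e,h$;

**(E)** $F(e,A)>0$ for all $e\in S$ and all nonzero positive semidefinite $A$.

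Section 2 develops the properties of $F$-stable functions. In Section 3 we prove that, under (R), the test along rays is valid for all lower semicontinuous $F$-stable functions (Theorem 4). This contains Theorems 1–3. Under (E), a uniform positive bound along almost all rays suffices (Theorem 5). Section 4 shows that both conditions are optimal among monotone Lipschitz functions of the eigenvalues (Theorem 6).

The tools come from elliptic theory. Imposing an inequality only where the gradient is large follows Imbert and Silvestre [IS], whose measure estimate we use for Theorem 5. Powers of the distance to a line are standard barriers. Condition (R) is modelled on the classical fact that a segment has positive $q$-capacity exactly when $q>N-1$; related eigenvalue thresholds govern removable singularities [HL]. Lemma 2 is a form of the Pólya peak argument. For the Laplacian, our results are local analogues of known facts about indicators of subharmonic functions [Az].

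## 2 $F$-stability

We first compare Definition 1 with the earlier assumptions.

**Proposition 1** *Let $F$ be any operator. Each of the following conditions implies that $f$ is $F$-stable at $x$.*

*(a) There is $K>0$ with $f^\ell(y;h)\le K\|y-x\|$ for all $y$ near $x$ and all $h\in S$. This holds under the hypotheses of each of Theorems 1–3.*

*(b) There is $C$ with $F(p/\|p\|,A)\le C$ for all $y\neq x$ near $x$ and all $(p,A)\in J^-f(y)$ with $p\ne0$.*

**Proof** (a) If $(p,A)\in J^-f(y)$, then $\langle p,h\rangle\le f^\ell(y;h)$ for all $h\in S$. Hence $\|p\|\le K\|y-x\|$. The assumed bound is immediate in Theorems 1 and 3, and Theorem 2 reduces to Theorem 1 by [BP3].

(b) Take $K=\max\{1,C\}$. If $\|p\|>K\|y-x\|$, then $K\|p\|/\|y-x\|>K^2\ge C$. □

The new class is much larger than the old ones.

**Example 1** The operator $F(e,A)=\lambda_1(A)+\lambda_2(A)$ satisfies (R). Let $\chi\ge0$ be smooth, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. For $0<\delta<1$ put

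$$\psi_\delta(\zeta)=\chi(\zeta)\log\frac2{\|\zeta\|^2+\delta}\ \ge0 .$$

On $B(0,1/2)$ we have $\nabla^2\psi_\delta=4\zeta\otimes\zeta/w^2-2I/w$ with $w=\|\zeta\|^2+\delta$, so $\lambda_1+\lambda_2\le0$ there. Elsewhere $\nabla^2\psi_\delta$ is bounded independently of $\delta$. Set $c_k=(2^{-k},4^{-k},0,\dots,0)$, $r_k=4^{-k-1}$, $\delta_k=\exp(-k/r_k^2)$, and

$$f(y)=\|y\|^2+\sum_{k\ge1}r_k^2\,\psi_{\delta_k}\Big(\frac{y-c_k}{r_k}\Big).$$

The balls $B(c_k,r_k)$ are disjoint and accumulate only at $0$. Thus $f$ is smooth off $0$, lower semicontinuous, and $F$-stable at $0$ by Proposition 1(b).

On the $k$-th ball, $y_2/y_1$ is positive and of order $2^{-k}$, so each ray meets only finitely many balls. Hence $f'(0;h)=0$ and $f''_r(0;h)=2$ for all $h\in S$. Theorem 4 below applies to $f$. Theorems 1–3 do not, since $f(c_k)\ge k$ and so $f$ is unbounded on every neighbourhood of $0$.

For the rest of this section we fix an operator $F$. Given $h\in S$ and $K>0$, let $\mathcal A(h,K)$ be the set of lower semicontinuous functions $u$ on $B(h,1/2)$ all of whose subjets satisfy

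$$\|p\|>K\ \Longrightarrow\ F(p/\|p\|,A)\le K\|p\|. \tag{3}$$

**Lemma 1** *Let $f$ be lower semicontinuous near $0$ and $F$-stable at $0$ with constant $K$. For all sufficiently small $t>0$, all $\kappa\ge t^2$ and all $h\in S$, the function $u(z)=f(tz)/\kappa$ belongs to $\mathcal A(h,2K)$.*

**Proof** Let $z\in B(h,1/2)$ and $(p,A)\in J^-u(z)$ with $\|p\|>2K$. Then $(\kappa p/t,\kappa A/t^2)\in J^-f(tz)$, and $\kappa\|p\|/t>2Kt>K\|tz\|$. So the second alternative in (2) holds. After division by $\kappa/t^2$ it reads $F(p/\|p\|,A)\le K\|p\|/\|z\|$, and $\|z\|>1/2$. □

The next lemma will allow us to avoid assuming any quadratic lower bound on $f$.

**Lemma 2** *Let $f$ be lower semicontinuous near $0$, with $f(0)=0$ and $\gamma_f(0)=-\infty$. Then there are positive numbers $t_n\to0$ and $\kappa_n$, and vectors $h_n\in S$, such that*

$$\kappa_n/t_n^2\to\infty,\qquad f(t_nh_n)=-\kappa_n,\qquad f(t_nz)\ge-8\kappa_n\quad\text{for }\|z\|\le2 .$$

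**Proof** Fix a small $r_0>0$. For $0<r\le r_0$ let $m(r)=\max_{\|y\|\le r}(-f(y))\ge0$. The numbers

$$Q_n=\sup\{m(r)/r^2:\ r_0/n\le r\le r_0\}$$

are finite and tend to $\infty$. Choose $s_n\in[r_0/n,r_0]$ with $m(s_n)\ge Q_ns_n^2/2$. As $m$ is bounded, $s_n\to0$. Discarding finitely many terms, we may assume that $Q_n>0$ and $2s_n\le r_0$.

Put $\kappa_n=m(s_n)>0$, and write a point at which this maximum is attained as $t_nh_n$, with $h_n\in S$ and $0<t_n\le s_n$. Then $\kappa_n/t_n^2\ge Q_n/2$. For $\|z\|\le2$ we have $-f(t_nz)\le m(2s_n)\le4Q_ns_n^2\le8\kappa_n$. □

The key step is that, under (R), a lower bound spreads from a segment to nearby points.

**Lemma 3** *Assume (R). Let $u_n\in\mathcal A(h,K)$ satisfy $u_n\ge-M$ for all $n$. Let $a\in\mathbb R$ and $0<\eta\le1/4$, and suppose that*

$$\liminf_{n\to\infty}\ \inf_{|s-1|\le\eta}u_n(sh)\ge a .$$

*Then $\liminf_n u_n(z_n)\ge a$ whenever $z_n\to h$.*

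**Proof** We may assume that $L:=a+M>0$. By (R), compactness and continuity, there are $c_0>0$ and $\beta\in(0,1)$ such that, for every unit vector $e\perp h$,

$$F(e',B)\ge c_0\quad\text{if }e'\in S,\ \ \|e'-e\|\le\beta,\ \ \|B-R(e,h)\|\le\beta. \tag{4}$$

Fix $\varepsilon>0$ and

$$0<\delta<\min\Big\{\frac{\beta^2\eta}2,\ \frac{L\beta}K,\ \frac{c_0}{2K}\Big\}.$$

Write $z=sh+w$ with $w\perp h$, and put $\rho=\|w\|$. The cylinder $Z=\{\rho\le\delta,\ |s-1|\le\eta\}$ lies in $B(h,1/2)$. On $Z$ define

$$\varphi(z)=a-\varepsilon-L\Big(\frac\rho\delta\Big)^\beta-L\,\frac{(s-1)^2}{\eta^2}.$$

We claim that $u_n\ge\varphi$ on $Z$ for large $n$. On $\partial Z$ we have $\varphi<-M\le u_n$. On the axis $\rho=0$ we have $\varphi\le a-\varepsilon<u_n$ for large $n$. If the claim fails for such an $n$, then $u_n-\varphi$ attains a negative minimum at an interior point $z$ of $Z$ with $\rho>0$. Hence $(p,A)=(\nabla\varphi(z),\nabla^2\varphi(z))\in J^-u_n(z)$.

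Put $e=-w/\rho$ and $g=L\beta\delta^{-\beta}\rho^{\beta-1}$, so that $g\ge L\beta/\delta>K$. Differentiation gives

$$p=ge+\tau h,\qquad A=\frac g\rho\big(R(e,h)-\beta\,e\otimes e-\vartheta\,h\otimes h\big),$$

where $\tau=-2L(s-1)/\eta^2$ and $\vartheta=2L\rho/(\eta^2g)$. By the choice of $\delta$,

$$\frac{|\tau|}g\le\frac{2\delta}{\beta\eta}\le\beta,\qquad 0\le\vartheta\le\frac{2\delta^2}{\beta\eta^2}\le\beta .$$

It follows that $K<g\le\|p\|\le2g$, that $\big\|p/\|p\|-e\big\|\le\beta$, and that $\|(\rho/g)A-R(e,h)\|\le\beta$. Now (4) yields

$$F(p/\|p\|,A)\ge\frac{c_0g}\rho\ge\frac{c_0g}{\delta}>2Kg\ge K\|p\|,$$

contrary to (3). This proves the claim.

The function $\varphi$ is continuous and does not depend on $n$, and $h$ is an interior point of $Z$. Therefore $\liminf_nu_n(z_n)\ge\varphi(h)=a-\varepsilon$. Let $\varepsilon\downarrow0$. □

Under (E) we use the following measure estimate. Here $A^\pm$ are the positive and negative parts of $A=A^+-A^-$, and $|\cdot|$ is Lebesgue measure.

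**Lemma 4** [IS, Lemma 3.1] *Given $0<c_1\le c_2$, there are positive constants $\varepsilon_0,\delta_0,M_0$ with the following property. Let $v\ge0$ be lower semicontinuous on $B(0,1)$, and suppose that all its subjets with $\|p\|\ge\varepsilon_0$ satisfy*

$$c_1\operatorname{tr}A^+-c_2\operatorname{tr}A^--c_2\|p\|\le1 .$$

*If $|\{v>M_0\}|>(1-\delta_0)|B(0,1)|$, then $v>1$ on $B(0,1/4)$.*

**Lemma 5** *Assume (E). Let $u_n\in\mathcal A(h,K)$ satisfy $u_n\ge-M$ for all $n$. Let $a\in\mathbb R$ and $0<\eta\le1/4$, and suppose that $\liminf_nu_n(z)\ge a$ for almost every $z\in B(h,\eta)$. Then $\liminf_nu_n(z_n)\ge a$ whenever $z_n\to h$.*

**Proof** By (E) and compactness, there is $c_1>0$ with $F(e,A)>c_1\operatorname{tr}A$ for all $e\in S$ and all positive semidefinite $A$ of norm one. On the compact set of pairs $(e,A)$ with $\|A\|=1$ and $F(e,A)\le c_1\operatorname{tr}A^+$, the function $\operatorname{tr}A^-$ is therefore bounded away from zero. By homogeneity, for a sufficiently large $c_2\geq c_1$,

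$$F(e,A)\ge c_1\operatorname{tr}A^+-c_2\operatorname{tr}A^-\quad\text{for all }(e,A). \tag{5}$$

Take $\varepsilon_0,\delta_0,M_0$ from Lemma 4, and put

$$b=\sup_{0<r\le\eta}\ \liminf_{n\to\infty}\ \inf_{B(h,r)}u_n\ \ge-M .$$

Since $\liminf_nu_n(z_n)\ge b$, it is enough to prove $b\ge a$. Suppose that $b<a$, and choose $\varepsilon>0$ with $b+2M_0\varepsilon<a$. Then choose $r\in(0,\eta]$ so small that

$$Kr<2\varepsilon\varepsilon_0,\qquad Kr\le c_2,\qquad \liminf_{n\to\infty}\inf_{B(h,r)}u_n>b-\varepsilon .$$

For $\zeta\in B(0,1)$ define

$$v_n(\zeta)=\frac{u_n(h+r\zeta)-b+\varepsilon}{2\varepsilon}.$$

Then $v_n\ge0$ for large $n$. By the definition of $b$, we also have $\inf_{B(0,1/4)}v_n<1$ for infinitely many $n$.

Let $(p,A)$ be a subjet of $v_n$ with $\|p\|\ge\varepsilon_0$. Then $(2\varepsilon p/r,\,2\varepsilon A/r^2)$ is a subjet of $u_n$, and $2\varepsilon\|p\|/r>K$. By (3), $F(p/\|p\|,A)\le Kr\|p\|\le c_2\|p\|$. In view of (5), $v_n$ satisfies the inequality of Lemma 4.

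Consequently $|\{v_n\le M_0\}|\ge\delta_0|B(0,1)|$ for infinitely many $n$. The points $\zeta$ lying in infinitely many of these sets form a set of positive measure. At each of them $\liminf_nu_n(h+r\zeta)\le b+2M_0\varepsilon<a$, which contradicts the hypothesis. □

## 3 Main result

**Theorem 4** *Let $F$ be an operator satisfying (R). Let $f$ be lower semicontinuous near $x\in\mathbb R^N$ and $F$-stable at $x$.*

*(i) If $f''_r(x;h)>-\infty$ for all $h\in S$, then*

$$f''_H(x;h)=f''_r(x;h)\quad\text{for all }h\in S,\qquad\text{and}\qquad \gamma_f(x)=\min_{h\in S}f''_r(x;h).$$

*(ii) The point $x$ is an isolated minimizer of order 2 for $f$ if and only if $f''_r(x;h)>0$ for all $h\in S$.*

**Proof** We may assume that $x=0$ and $f(0)=0$. Let $K$ be the constant in (2). Since $f''_r(0;h)\ge\gamma_f(0)$ for all $h\in S$, assertion (ii) follows from (i). We prove (i) in two steps.

*Step 1: $\gamma_f(0)>-\infty$.* Suppose not, and take $t_n,\kappa_n,h_n$ from Lemma 2. Passing to a subsequence, we may assume that $h_n\to h\in S$. By Lemmas 1 and 2, for large $n$ the functions $u_n(z)=f(t_nz)/\kappa_n$ belong to $\mathcal A(h,2K)$ and satisfy $u_n\ge-8$.

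As $f''_r(0;h)>-\infty$, there is $C>0$ with $f(th)\ge-Ct^2$ for small $t>0$. Thus, for large $n$,

$$\inf_{|s-1|\le1/4}u_n(sh)\ge-2Ct_n^2/\kappa_n\longrightarrow0 .$$

Lemma 3 gives $\liminf_nu_n(h_n)\ge0$. But $u_n(h_n)=-1$, a contradiction.

*Step 2: equality of the derivatives.* Fix $h\in S$, a real number $b<f''_r(0;h)$, and sequences $t_n\downarrow0$ and $z_n\to h$. For large $n$, the functions $u_n(z)=f(t_nz)/t_n^2$ belong to $\mathcal A(h,2K)$. By Step 1 they have a common lower bound on $B(h,1/2)$.

Let $0<\eta\le1/4$. For large $n$ and all $s$ with $|s-1|\le\eta$,

$$u_n(sh)\ge bs^2/2\ge b/2-2|b|\eta .$$

Applying Lemma 3 and letting $\eta\downarrow0$, we obtain $\liminf_nf(t_nz_n)/t_n^2\ge b/2$. Hence $f''_H(0;h)\ge b$, and so $f''_H(0;h)\ge f''_r(0;h)$. The reverse inequality is trivial. The formula for $\gamma_f(0)$ now follows from (1). □

Under (E), a null set of directions may be ignored, provided that the bound is uniform.

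**Theorem 5** *Let $F$ be an operator satisfying (E). Let $f$ be lower semicontinuous near $x\in\mathbb R^N$ and $F$-stable at $x$. If $\alpha\in\mathbb R$ and $f''_r(x;h)\ge\alpha$ for almost every $h\in S$, then $\gamma_f(x)\ge\alpha$. In particular, $x$ is an isolated minimizer of order 2 if and only if such a bound holds with some $\alpha>0$.*

**Proof** Again let $x=0$ and $f(0)=0$. In polar coordinates, the hypothesis gives

$$\liminf_{t\downarrow0}f(tz)/t^2\ge\alpha\|z\|^2/2\quad\text{for almost every }z\in\mathbb R^N. \tag{6}$$

Suppose that $\gamma_f(0)=-\infty$, and define $u_n$, $h_n$ and $h$ as in Step 1 above. Since $t_n^2/\kappa_n\to0$, (6) implies that $\liminf_nu_n(z)\ge0$ almost everywhere. Lemma 5 then contradicts $u_n(h_n)=-1$. So $\gamma_f(0)>-\infty$.

Now choose $t_n\downarrow0$ and unit vectors $h_n\to h$ with $2f(t_nh_n)/t_n^2\to\gamma_f(0)$. For large $n$, the functions $u_n(z)=f(t_nz)/t_n^2$ belong to $\mathcal A(h,2K)$ and have a common lower bound on $B(h,1/2)$. By (6), Lemma 5 applies for each $\eta\in(0,1/4]$ with $a=\alpha/2-2|\alpha|\eta$. Letting $\eta\downarrow0$ gives $\gamma_f(0)\ge\alpha$. The last assertion follows because $f''_r(0;h)\ge\gamma_f(0)$ for all $h\in S$. □

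We record some concrete cases. In contrast to $\tilde\ell$-stability, which bounds the second derivative from both sides in all directions, each of them is a single one-sided inequality.

**Corollary 1** *Let $f$ be lower semicontinuous near $x$. Suppose that one of the following inequalities holds, with fixed constants, for all $y\ne x$ near $x$ and all $(p,A)\in J^-f(y)$ with $p\ne0$, where $e=p/\|p\|$:*

*(a) $\langle Ae,e\rangle\le C$;*

*(b) $\operatorname{tr}A\le C$, where $N=2$;*

*(c) $\lambda_1(A)+\lambda_2(A)+\theta\lambda_3(A)\le C$, where $N\ge3$ and $0\le\theta<1$;*

*(d) $\operatorname{tr}A+(q-2)\langle Ae,e\rangle\le C$, where $q>N-1$.*

*Then both assertions of Theorem 4 hold. If $\operatorname{tr}A\le C$ for the same subjets, then the conclusions of Theorem 5 hold, in any dimension.*

**Proof** At $A=R(e,h)$ the four left-hand sides equal $1$, $1$, $1-\theta$ and $q-N+1$, so (R) holds. The trace satisfies (E). In every case $f$ is $F$-stable by Proposition 1(b). □

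## 4 Sharpness

We call an operator *spectral* if $F(e,A)=\Phi(\lambda_1(A),\dots,\lambda_N(A))$, where $\Phi:\mathbb R^N\to\mathbb R$ is Lipschitz, positively homogeneous and nondecreasing in each variable. For a spectral operator, (R) means $\Phi(1,0,-1,\dots,-1)>0$. By monotonicity, (E) means $\Phi(1,0,\dots,0)>0$.

In the next two examples $r=\|y\|$ is small, $\ell=\log(1/r)$ and $f(0)=0$. The letter $C$ and the $O$-symbols denote bounds independent of $y$. Both functions are $C^\infty$ off the origin and satisfy

$$|f|\le Cr^2,\qquad\|\nabla f\|\le Cr\ell^2,\qquad\|\nabla^2f\|\le C\ell^2. \tag{7}$$

Hence they are $C^1$ with $\nabla f(0)=0$, and they belong to $W^{2,s}$ near $0$ for every $s<\infty$. By Morrey's embedding they are $C^{1,\sigma}$ near $0$ for every $\sigma<1$.

**Example 2** Write $y=(y',y_N)$ and $\rho=\|y'\|$, and let $P$ be the orthogonal projection onto $\{y_N=0\}$. Put

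$$L=\log\ell\ge1,\qquad a=\frac{r^2}L,\qquad b=\frac{r^2}\ell,\qquad d=\frac{r^2}{\sqrt L},\qquad w=\rho^2+b,$$

and

$$f(y)=\rho^2-a\log\frac w{r^2}-d .$$

For $h=(h',h_N)\in S$, with $\ell$ and $L$ evaluated at $r=t$,

$$\frac{f(th)}{t^2}=\|h'\|^2-\frac1L\log\Big(\|h'\|^2+\frac1\ell\Big)-\frac1{\sqrt L}.$$

As $t\downarrow0$, this tends to $\|h'\|^2$ if $h'\ne0$, and to $1$ if $h'=0$. So $f''_r(0;h)>0$ for every $h\in S$. However, if $\|h'\|^2=1/L$, the quotient is at most $(1+\log L)/L-1/\sqrt L$, which is negative for small $t$. Thus $0$ is not a local minimizer.

We now estimate the Hessian. Each $g\in\{a,b,d\}$ is radial and satisfies $g\le r^2$, $\|\nabla g\|\le Cg/r$ and $\|\nabla^2g\|\le Cg/r^2$. Moreover $|\log(w/r^2)|\le L$, and $\nabla^2w=2P+\nabla^2b$. Therefore each of

$$\log(w/r^2)\,\nabla^2a,\qquad \frac aw\nabla^2b,\qquad a\,\nabla^2\log r^2,\qquad \nabla a\otimes\nabla\log r^2,\qquad \frac{\nabla a\otimes\nabla a}a$$

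is bounded, as is $\nabla^2(\rho^2-d)$. Differentiating twice and completing the square, we obtain

$$\nabla^2f=T+O(1),\qquad T=a\,\xi\otimes\xi-\mu P,\qquad \mu=\frac{2a}w,\qquad \xi=\frac{\nabla w}w-\frac{\nabla a}a .$$

Here $\xi=2Py/w+cy$ with a scalar $c=O(r^{-2})$. Write $\xi=(\xi',\xi_N)$. Since $\rho^2\le w$,

$$a\|\xi'\|^2\le\frac{4a}w+4a|c|+ac^2r^2\le2\mu+C,\qquad a\xi_N^2\le C .$$

For a unit vector $v=(v',v_N)$, the Cauchy–Schwarz inequality gives

$$\langle Tv,v\rangle\le a\big(\|\xi'\|^2+2\xi_N^2\big)\Big(\|v'\|^2+\frac{v_N^2}2\Big)-\mu\|v'\|^2\le\mu+C .$$

In addition, $\langle Tv,v\rangle\le0$ if $v\perp\xi$, and $\langle Tv,v\rangle=-\mu$ if $v\perp\xi$ and $v_N=0$. By the Courant–Fischer principle,

$$\lambda_1(\nabla^2f)\le\mu+C,\qquad\lambda_2(\nabla^2f)\le C,\qquad\lambda_j(\nabla^2f)\le-\mu+C\quad(j\ge3). \tag{8}$$

Finally, (7) follows from $\mu\le2a/b\le2\ell$ and $\|\nabla w\|/w\le b^{-1/2}+C/r$.

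**Example 3** Let $\psi\in C^\infty(\mathbb R)$ be supported in $[1,3]$, with $\psi(2)=1$. Put

$$k=\ell/r,\qquad \theta=y_1k,\qquad f(y)=r^2\big(1-2\psi(\theta)\big).$$

On the ray $y=th$ we have $\theta=h_1\log(1/t)$, which lies outside $[1,3]$ for small $t$. Hence $f''_r(0;h)=2$ for all $h\in S$. But every small sphere about $0$ contains a point with $\theta=2$, and there $f=-r^2$. So $0$ is not a local minimizer.

Where $\theta\notin[1,3]$, we have $\nabla^2f=2I$. Suppose that $\theta\in[1,3]$. Since $\|\nabla k\|\le Ck/r$, $\|\nabla^2k\|\le Ck/r^2$ and $|y_1|k\le3$,

$$\nabla\theta=ke_1+O(1/r),\qquad\nabla^2\theta=e_1\otimes\nabla k+\nabla k\otimes e_1+O(1/r^2),$$

where $e_1$ is the first coordinate vector. These relations give (7). If $v$ is a unit vector orthogonal to $\nabla\theta$, then $k|v_1|\le C/r$, and so $|\langle\nabla^2\theta\,v,v\rangle|\le C/r^2$. For such $v$,

$$\langle\nabla^2f\,v,v\rangle=2-4\psi(\theta)-2r^2\psi'(\theta)\langle\nabla^2\theta\,v,v\rangle\le C .$$

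By the Courant–Fischer principle,

$$\lambda_j(\nabla^2f)\le C\quad(j\ge2). \tag{9}$$

**Theorem 6** *Let $F$ be a spectral operator given by $\Phi$. Consider all functions $f$ that are lower semicontinuous near $x\in\mathbb R^N$ and $F$-stable at $x$.*

*(i) The condition "$f''_r(x;h)>0$ for all $h\in S$" guarantees an isolated minimizer of order 2 for all such $f$ if and only if $\Phi(1,0,-1,\dots,-1)>0$.*

*(ii) The condition "$\inf_{h\in S}f''_r(x;h)>0$" guarantees an isolated minimizer of order 2 for all such $f$ if and only if $\Phi(1,0,\dots,0)>0$.*

*In each case, if the inequality for $\Phi$ fails, there is a counterexample that is $C^\infty$ off $x$ and $C^{1,\sigma}$ near $x$ for all $\sigma<1$, has $\nabla f(x)=0$, and has no local minimum at $x$.*

**Proof** Sufficiency follows from Theorems 4 and 5. For necessity, take $x=0$.

If $\Phi(1,0,-1,\dots,-1)\le0$, let $f$ be the function of Example 2. By (8) and the properties of $\Phi$, every subjet of $f$ at a point $y\ne0$ near $0$ satisfies

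$$F(e,A)\le F(e,\nabla^2f(y))\le\mu\,\Phi(1,0,-1,\dots,-1)+C'\le C',$$

with $C'$ independent of $y$.

If $\Phi(1,0,\dots,0)\le0$, let $f$ be the function of Example 3. In the same way, (9) gives

$$F(e,A)\le\max\{\lambda_1(\nabla^2f(y)),0\}\,\Phi(1,0,\dots,0)+C'\le C'.$$

In both cases $f$ is $F$-stable at $0$ by Proposition 1(b), and it has the stated properties. □

## 5 Final remarks and questions

The restrictions in Corollary 1 are sharp. By (8), the function of Example 2 satisfies (c) with $\theta=1$. It also satisfies the inequality in (d) for $2\le q\le N-1$, because $\langle Ae,e\rangle\le\lambda_1(A)$. In particular, an upper bound on the Laplacian justifies the test along rays in the plane, but in no higher dimension. For $N\ge3$, the uniform test of Theorem 5 remains valid under this bound.

We have proved the necessity of (R) and (E) only for spectral operators, and we have treated only unconstrained problems. This leaves two questions.

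**Question 1** Which operators that are not invariant under rotations make the test along rays valid?

**Question 2** Is there a version of Theorem 4 for constrained problems in which $F$-stability is required only on the feasible set?
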